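# The Price of the Spectral Norm: Generalization Lower Bounds for Lazily Trained Deep ReLU Networks under Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suh, Ko and Huo obtain the minimax rate $n^{-d/(2d-1)}$ over the RKHS of the neural tangent kernel (NTK) by penalizing the Frobenius distance of a deep ReLU network from its initialization. Their analysis takes place in a larger region, a spectral-norm ball. We determine how far the rate extends into this region. We assume uniform inputs on $\mathcal S^{d-1}$, Gaussian noise, and a sufficiently wide network of fixed depth whose output is centered at initialization.

For $d\ge5$, the rate holds over the infinite-width function class of a Schatten-$p$ ball if $2\le p<2(d-1)/(d-4)$, and is unattainable above this threshold. Over the spectral ball the minimax rate is $n^{-4/(d+3)}$. We then study spectral descent (Muon without momentum) with small steps, within distance $n^\beta/\sqrt m$ of initialization, where $m$ is the width and $\beta<2/(d-1)$. Run to convergence with decay toward initialization, its best-tuned risk has exact order $n^{-4/(d+3)}$ for **every** nonzero target in the RKHS when $d\ge5$. Without decay, its risk for every such target is $\Omega(n^{-4/(d-1)})$ under any stopping rule in this range when $d\ge6$.

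## 1 Introduction

A wide network whose weights move little during training behaves like its linearization, and gradient descent (GD) on it is a kernel method with the NTK [Jacot et al., 2018]. This gives sharp rates for regression with noisy labels. Hu et al. [2021] obtained the minimax rate $n^{-d/(2d-1)}$ for an $\ell_2$-regularized ReLU network with one hidden layer. Suh et al. [2022] obtained it for $L\ge2$ hidden layers and targets in the corresponding RKHS $\mathcal H_L^{\mathrm{NTK}}$. The rate is faster than $n^{-1/2}$ in every dimension. It does not depend on $L$, because deep and shallow NTKs have the same eigenvalue decay [Bietti & Bach, 2021].

Two norms appear in the argument of Suh et al. The penalty is $\sum_\ell\|W_\ell-W_\ell^{(0)}\|_F^2$. The estimate that permits linearization is the weaker statement $\|W_\ell-W_\ell^{(0)}\|_{\mathrm{op}}\le R/\sqrt m$. For one hidden layer the distinction is immaterial: the weight matrix has $d$ columns, so the norms differ by a factor of at most $\sqrt d$. For an $m\times m$ layer the factor can be $\sqrt m$. The spectral ball is also the natural constraint set of the Muon optimizer [Jordan et al., 2024]. This leads to the following question.

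*Does the rate $n^{-d/(2d-1)}$ survive when the Frobenius norm is relaxed to the spectral norm, either in the class of targets or in the training algorithm?*

We show that it does not once the dimension is moderately large, and we quantify the loss.

### 1.1 Contributions

The results hold under the assumptions of Subsection 3.1. In particular, the algorithmic statements concern wide networks, small steps, and radii $R\le n^\beta$ with $\beta<2/(d-1)$.

- We find the minimax rate over the infinite-width Schatten-$p$ class for all $p\in[2,\infty]$ and $d\ge3$, up to a logarithmic factor at one critical value of $p$ (Theorem 3.2). For the spectral ball, the rate of Suh et al. survives when $d=3$, survives up to logarithms when $d=4$, and becomes $n^{-4/(d+3)}$ when $d\ge5$.
- For $d\ge6$ and every nonzero RKHS target, unregularized spectral descent has risk $\Omega(n^{-4/(d-1)})$, even if an oracle stops it (Theorem 3.3).
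- Regularized spectral descent attains the minimax rate over the spectral ball without early stopping, up to logarithms when $d=4$ (Theorem 3.4).
- For $d\ge5$, it does no better than $n^{-4/(d+3)}$ on any nonzero RKHS target, even if an oracle chooses the radius (Theorem 3.5). This includes constant and linear targets.

### 1.2 Technical Comparisons with Suh et al. [2022]

Firstly, the estimator of Suh et al. is compared with kernel ridge regression, which is linear in the labels and has a closed form. Our estimators remain nonlinear at infinite width. Their residuals are the gradient flow and the proximal map of a sum of nuclear norms. We compare two equally likely noise vectors and bound the convexity gap of this norm from below. A large gap forces the two fits apart, so they cannot both be accurate.

Secondly, the spectral ball is too large for the usual entropy argument to give the optimal upper bound. We instead compare the estimator with a feasible point that differs from it by a low-rank operator. We then show that low-rank operators produce functions of controlled Sobolev norm.

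### 1.3 Additional Related Works

Golowich et al. [2018] and Vardi et al. [2022] show that spectral-norm bounds alone do not give width-independent complexity bounds. Their constructions choose the weights and inputs adversarially and use vector outputs or growing input dimension. We fix the dimension, center the ball at a random initialization, and obtain matching rates.

Spectral descent goes back to Carlson et al. [2015]. Its decayed form is known to be a Frank–Wolfe method for a spectral-norm constraint [Pethick et al., 2025; see also Chen et al., 2025], and we use that observation. Recent theory for Muon treats iteration complexity [Tao et al., 2026], non-convergence [Parshakova et al., 2026] and associative memory [Kim et al., 2026]. We know of no earlier non-parametric risk bounds for it.

Two of our tools are adapted from elsewhere. The frequency splitting in Lemma B.3 is the paraproduct decomposition of Bony [1981], whose connection with Schatten classes is classical [Janson & Peetre, 1988]. The block operators in Lemma B.5 and Appendix F are modeled on the subdifferential of the nuclear norm [Watson, 1992].

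**Notation.** Put $D=d-1$. For functions, $\|\cdot\|$ is the $L_2$ norm under the uniform distribution. Vectors in a Hilbert space have norm $|\cdot|$. The Schatten norm $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values, and $\|\cdot\|_{S_\infty}=\|\cdot\|_{\mathrm{op}}$. On $\mathbb R^n$ we use $\langle r,z\rangle_n=n^{-1}\sum_ir_iz_i$ and its norm $\|\cdot\|_n$, identifying a function with its values on the sample. Positive constants $c,C$ may depend on $d,L,p,\beta$ and the target, but not on $n$.

## 2 Problem Formulation

### 2.1 Non-parametric Regression

We observe $y_i=f^\star(x_i)+\varepsilon_i$ for $i\le n$, with inputs $x_i\in\mathcal S^{d-1}$. The prediction risk of an estimator is $\mathcal R(\widehat f,f^\star)=\|\widehat f-f^\star\|^2$. It is a random variable depending on the sample and the initialization.

### 2.2 Deep Neural Network with ReLU Activation

With $\sigma(t)=\max(t,0)$, let
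$$f_W(x)=\sqrt m\,v^\top\sigma(W_L\cdots\sigma(W_1x)\cdots),\qquad \widehat f_W=f_W-f_{W^{(0)}},$$
where $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$. The loss is $\mathcal L_S(W)=\frac12\sum_i(y_i-\widehat f_W(x_i))^2$.

***Random initialization.*** The entries of $v$ and of the $W_\ell^{(0)}$ are independent $\mathcal N(0,2/m)$, and $v$ is not trained. Suh et al. suppress the initial output by giving $v$ a small variance. We subtract that output instead.

For a matrix with compact singular value decomposition $U\Sigma V^\top$, write $\operatorname{polar}(U\Sigma V^\top)=UV^\top$. Let $\eta\in(0,1)$.

***Unregularized update rule.***
$$W_\ell^{(k+1)}=W_\ell^{(k)}-\frac{\eta}{\sqrt m}\operatorname{polar}\big(\nabla_{W_\ell}\mathcal L_S(W^{(k)})\big).\tag{1}$$
We call $R=k\eta$ the radius of the $k$th iterate.

***Regularized update rule.*** For a given radius $R>0$,
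$$W_\ell^{(k+1)}=(1-\eta)W_\ell^{(k)}-\frac{\eta R}{\sqrt m}\operatorname{polar}\big(\nabla_{W_\ell}\mathcal L_S(W^{(k)})\big)+\eta W_\ell^{(0)}.\tag{2}$$
This is update (6) of Suh et al. with the gradient replaced by its polar factor. We always run it for $k\ge\eta^{-1}\log(1/\eta)$ iterations.

Both rules satisfy $\|W^{(k)}_\ell-W_\ell^{(0)}\|_{\mathrm{op}}\le R/\sqrt m$.

## 3 Main Theory

We first describe the functions available at infinite width. Let
$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad\kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.$$
As functions of $t=x^\top x'$, the forward kernels, the backward kernels and the NTK are
$$A_1=t,\qquad A_{\ell+1}=\kappa_1(A_\ell),\qquad B_\ell=\prod_{j=\ell}^L\kappa_0(A_j),\qquad \mathbf{Ker}=\sum_{\ell=1}^LA_\ell B_\ell .$$
Let $\mathcal A_\ell,\mathcal B_\ell$ be the RKHSs of $A_\ell,B_\ell$. Their canonical features $a_\ell(x),b_\ell(x)$ are unit vectors.

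**Definition 3.1.** *(Schatten class).* For operators $\Delta_\ell:\mathcal A_\ell\to\mathcal B_\ell$, define
$$f_\Delta(x)=\sum_{\ell=1}^L\langle b_\ell(x),\Delta_\ell a_\ell(x)\rangle,\qquad\mathcal F_p(R)=\Big\{f_\Delta:\max_\ell\|\Delta_\ell\|_{S_p}\le R\Big\}.$$

On any finite set of inputs, $\mathcal F_p(R)$ is the limit of the networks with $\max_\ell\|W_\ell-W_\ell^{(0)}\|_{S_p}\le R/\sqrt m$; see (7) and (8). Every $\mathcal F_p(R)$ with $p\ge2$ contains the radius-$R$ ball of $\mathcal H_L^{\mathrm{NTK}}$, and $\mathcal F_2(R)$ is contained in the ball of radius $\sqrt LR$.

### 3.1 Assumptions

**(A1)** The dimension $d\ge3$ and depth $L\ge2$ are fixed. The $x_i$ are uniform on $\mathcal S^{d-1}$, the $\varepsilon_i$ are $\mathcal N(0,1)$, and all are independent.

**(A2)** The radius satisfies $R\le n^\beta$ for a fixed $0<\beta<2/(d-1)$.

**(A3)** The width and step size satisfy $m\ge m_n$ and $\eta\le\eta_n$, for the deterministic sequences defined in Appendix C.

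A *tuning rule* selects the radius and the iteration count, subject to (A2) and Subsection 2.2. It may use the data, the initialization and $f^\star$ itself. All proofs are in the Appendix.

### 3.2 Minimax Rate for Recovering $f^\star\in\mathcal F_p(R)$

**Theorem 3.2.** *(Minimax rate) Assume (A1). Fix $R>0$ and $p\in[2,\infty]$, and put*
$$s_p=2+\frac{d-1}p,\qquad s=\min\{s_p,\,d/2\}.$$
*If $s_p\ne d/2$, then*
$$\inf_{\widehat f}\ \sup_{f^\star\in\mathcal F_p(R)}\mathbb E\,\mathcal R(\widehat f,f^\star)=\Theta\big(n^{-\frac{2s}{2s+d-1}}\big),$$
*where the infimum is over all estimators. If $s_p=d/2$, the same lower bound holds, and the upper bound holds with an additional factor $\log^2n$.*

For $d\ge5$, the Frobenius ball can therefore be enlarged without changing the rate if $p<2(d-1)/(d-4)$. Above this threshold every estimator loses a power of $n$. No such threshold exists for one hidden layer, where the Schatten norms are equivalent uniformly in $m$. Deep and shallow lazy networks thus have different statistical complexity in the spectral norm.

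### 3.3 Analysis of Unregularized Spectral Descent

We now return to targets in the RKHS. With a tuned Frobenius penalty, the linearized estimator is kernel ridge regression and attains $n^{-d/(2d-1)}$ [Caponnetto & De Vito, 2007].

**Theorem 3.3.** *(Lower bound) Assume (A1)–(A3) and $d\ge6$. For every nonzero $f^\star\in\mathcal H_L^{\mathrm{NTK}}$ there is $c>0$ such that, under any tuning rule, the output of (1) satisfies*
$$\mathcal R(\widehat f_{W^{(k)}},f^\star)\ge c\,n^{-\frac4{d-1}}$$
*with probability tending to 1.*

This is polynomially slower than the minimax rate when $d\ge9$. The proof shows that the flow contains a sign-descent component on individual residuals. It starts fitting individual noise values immediately, at speed $n^{-2/(d-1)}$, while fitting the signal takes time bounded away from zero.

### 3.4 Analysis of Regularized Spectral Descent

**Theorem 3.4.** *(Upper bound) Assume (A1) and (A3). Fix $R>0$ and $f^\star\in\mathcal F_\infty(R)$. The output of (2) with radius $R$ satisfies*
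$$\mathcal R(\widehat f_{W^{(k)}},f^\star)=\begin{cases}\mathcal O_{\mathbb P}(n^{-3/5}),&d=3,\\ \mathcal O_{\mathbb P}(n^{-4/7}\log^2n),&d=4,\\ \mathcal O_{\mathbb P}(n^{-4/(d+3)}),&d\ge5.\end{cases}$$

One might expect a better rate for smoother targets. The next theorem rules this out.

**Theorem 3.5.** *(Lower bound) Assume (A1)–(A3) and $d\ge5$. For every nonzero $f^\star\in\mathcal H_L^{\mathrm{NTK}}$ there is $c>0$ such that, under any tuning rule, the output of (2) satisfies*
$$\mathcal R(\widehat f_{W^{(k)}},f^\star)\ge c\,n^{-\frac4{d+3}}$$
*with probability tending to 1.*

The two theorems determine the best-tuned rate for each nonzero RKHS target. It is slower than $n^{-d/(2d-1)}$ for $d\ge5$, and slower than $n^{-1/2}$ for $d\ge6$.

**Remark 3.6.** The limit of (2) is least squares over $\mathcal F_\infty(R)$. The functions in Appendix D show that this class has $\epsilon$-entropy at least $c\,\epsilon^{-(d-1)/2}$. For $d\ge6$ the exponent exceeds 2, a regime in which least squares can be suboptimal [Birgé & Massart, 1993; Kur et al., 2024]. Theorem 3.4 shows that it is optimal for this class. See Han [2021] for other such classes.

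## 4 Conclusion

The rate of Suh et al. depends on the norm in which the distance to initialization is measured. For $d\ge5$ it extends to Schatten-$p$ classes below a sharp threshold and fails above it. Under (A1)–(A3), spectral descent has a risk exponent that tends to zero with the dimension, even for the simplest nonzero targets.

We have not determined whether Theorem 3.3 is tight, and we have not quantified $m_n$ and $\eta_n$. Momentum, radii beyond (A2), and training outside the lazy regime are not covered.

## A Preliminary Notations

***Harmonics.*** The spherical harmonics of degree $q$ span a space of dimension at most $C(1+q)^{d-2}$. Let $\mu_q(\Gamma)$ be the eigenvalue of a dot-product kernel $\Gamma$ on this space, and let $g_{[q]}$ be the component of $g$ in it. For a frequency $K\ge2$, define
$$\|g\|_H^2=\sum_q(1+q)^d\|g_{[q]}\|^2,\qquad\|g\|_{(K)}^2=\|g\|^2+K^{-d}\|g\|_H^2.$$
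Let $\Pi$ be the projection onto degrees at most $K$. It is orthogonal in every $\mathcal A_\ell$ and $\mathcal B_\ell$, and has rank at most $CK^D$.

With $s$ as in Theorem 3.2, put $\alpha_K=K^{-s}$ if $s_p\ne d/2$ and $\alpha_K=K^{-s}\log K$ otherwise. In particular, $\alpha_K=K^{-2}$ when $p=\infty$ and $d\ge5$.

***The dual norm.*** Let $\mathcal U\subset\mathbb R^n$ be the restriction of $\mathcal F_\infty(1)$ to the sample. It is compact and convex, and its entries are bounded by $L$. Put
$$G_\ell(r)=\frac1n\sum_ir_i\,b_\ell(x_i)\otimes a_\ell(x_i),\qquad J(r)=\max_{u\in\mathcal U}\langle r,u\rangle_n=\sum_\ell\|G_\ell(r)\|_{S_1}.$$
The subdifferential $\partial J(r)$ with respect to $\langle\cdot,\cdot\rangle_n$ is the set of maximizers. Define
$$\operatorname{Gap}(r,z)=\tfrac12\big(J(r+z)+J(r-z)\big)-J(r).$$
Adding two subgradient inequalities gives
$$2\operatorname{Gap}(r,z)\le\langle u-u',z\rangle_n\quad\text{for }u\in\partial J(r+z),\ u'\in\partial J(r-z).\tag{3}$$

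***Limiting fitted values.*** Let $u^{\mathrm{reg}}_R$ be the projection of $y$ onto $R\,\mathcal U$. Its optimality condition is $u_R^{\mathrm{reg}}/R\in\partial J(y-u_R^{\mathrm{reg}})$.

Let $u_t$ solve $\dot u_t\in\partial J(y-u_t)$ with $u_0=0$. The subgradient flow of a finite convex function exists, is unique, and is nonexpansive in its initial condition [Brézis, 1973]. Hence $y\mapsto y-u_t$ is 1-Lipschitz and $\|y-u_t\|_n\le\|y\|_n$. Also $u_t\in t\,\mathcal U$.

## B Useful Lemmas

**Lemma B.1.** *For all $\ell$ and $q$,*
$$\mu_q(B_\ell)\asymp\mu_q(\mathbf{Ker})\asymp(1+q)^{-d},\qquad\mu_q(A_\ell)\le C(1+q)^{-d-2}.$$
*For even $q$, $\mu_q(A_2)\asymp(1+q)^{-d-2}$. In particular, $\|\cdot\|_H$ is equivalent to the norm of $\mathcal H_L^{\mathrm{NTK}}$.*

*Proof.* We use Theorem 1 of Bietti & Bach [2021]. Suppose a kernel is smooth on $(-1,1)$ and has differentiable expansions at $\pm(1-t)$ with leading non-integer terms $c_\pm t^\nu$. The theorem gives
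$$\mu_q=C(d,\nu)\big(c_++(-1)^qc_-+o(1)\big)q^{-d-2\nu+1},\qquad C(d,\nu)\ne0.$$
Our kernels have convergent expansions in $\sqrt t$ at both endpoints, so the theorem applies.

The $A_\ell$ have no $t^{1/2}$ term, and $A_2$ has $c_+=c_-\ne0$ for $\nu=3/2$. For $\ell\ge2$ and $\nu=1/2$, the kernel $B_\ell$ has $c_+=-(L-\ell+1)\sqrt2/\pi$ and $c_-=0$. This yields all upper bounds. It also yields the lower bounds for $A_2$ and $B_2,\dots,B_L$ at large $q$.

These kernels are power series with nonnegative coefficients. Moreover, $\mu_q(t^j)>0$ exactly when $j-q$ is even and nonnegative. Positivity therefore passes to all smaller degrees of the same parity. Finally, $B_1\succeq\frac12B_2$ and $\mathbf{Ker}\succeq\mu_0(A_2)B_2$. ∎

Fix a smooth $\varrho:[0,\infty)\to[0,1]$ that equals 1 on $[0,\frac12]$ and 0 on $[1,\infty)$. The *$K$-bump at $z$* is the even function $\varrho(K\operatorname{dist}(x,\{z,-z\}))$.

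**Lemma B.2.** *There is $C_0$ such that, for $K$-bumps $\psi_j$ with disjoint supports and $\psi=\sum_j\tau_j\psi_j$,*
$$\|\psi\|_{\mathcal B_2}\le C_0K^{1/2}|\tau|,\qquad\|\psi\|_{\mathcal A_2}\le C_0K^{3/2}|\tau|.$$

*Proof.* Each support has measure at most $CK^{-D}$. Applying $(I-\text{Laplacian})^d$ does not enlarge it and gives a function bounded by $CK^{2d}$. Thus
$$\sum_q(1+q)^\theta\|\psi_{[q]}\|^2\le CK^{\theta-D}|\tau|^2$$
for $\theta=0$ and $\theta=4d$. Hölder's inequality extends this to intermediate $\theta$. Take $\theta=d$ and $\theta=d+2$, and use Lemma B.1 and the evenness of $\psi$. ∎

**Lemma B.3.** *Let $p\ge2$ and $\max_\ell\|\Delta_\ell\|_{S_p}\le R$.*

1. *If every $\Delta_\ell$ has rank $\mathcal O(K^D)$, then $K^{-d/2}\|f_\Delta\|_H\le CR\alpha_K$.*
2. *If $\Pi\Delta_\ell=0$ and $\Delta_\ell\Pi=0$ for all $\ell$, then $\|f_\Delta\|_\infty\le CK^{-2}\max_\ell\|\Delta_\ell\|_{\mathrm{op}}$.*
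3. *In general, $f_\Delta=g+w$ with $K^{-d/2}\|g\|_H+\|w\|_\infty\le CR\alpha_K$.*

*Proof.* We treat one layer and drop its index.

*Item 1.* Let $\Gamma,\Lambda$ be positive semi-definite dot-product kernels, where $\Lambda$ contains only degrees below $N$. We claim that
$$\mu_q(\Gamma\Lambda)\le\Lambda(x,x)\sup_{q'>q-N}\mu_{q'}(\Gamma).\tag{4}$$
Write $\Lambda=\sum_ih_i\otimes h_i$ with polynomials $h_i$ of degree below $N$. For a unit harmonic $Y$ of degree $q$, we have $\mu_q(\Gamma\Lambda)=\sum_i\langle Yh_i,\Gamma(Yh_i)\rangle_{L_2}$. Each $Yh_i$ is orthogonal to all degrees at most $q-N$, and $\sum_i\|Yh_i\|^2=\Lambda(x,x)$. This proves (4).

Let $P_j$ project onto the degrees with $2^j\le1+q<2^{j+1}$, and let $A_{(j)},B_{(j)}$ be the corresponding parts of the kernels. By Lemma B.1, $A_{(j)}(x,x)\le C2^{-3j}$ and $B_{(j)}(x,x)\le C2^{-j}$. If $1+q'\ge2^j$ and $q'>q-2^{j+1}$, then $1+q\le3(1+q')$. Hence (4) gives
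$$\mu_q\big(B_{(\ge j)}A_{(j)}\big)+\mu_q\big(B_{(j)}A_{(>j)}\big)\le C2^{-3j}(1+q)^{-d}.\tag{5}$$
Now split
$$\langle b,\Delta a\rangle=\sum_{j\ge0}\Big(\langle P_{\ge j}b,\Delta P_ja\rangle+\langle P_jb,\Delta P_{>j}a\rangle\Big).$$
The two terms belong to the RKHSs of the two product kernels in (5), with norms at most $\|\Delta P_j\|_{S_2}$ and $\|P_j\Delta\|_{S_2}$. Both operators have rank at most $C\min(2^j,K)^D$. Hölder's inequality for singular values and (5) yield
$$\|f_\Delta\|_H\le CR\sum_{j\ge0}2^{-3j/2}\min(2^j,K)^{D/2-D/p}.$$
Since $D/2-D/p-3/2=d/2-s_p$, the sum is at most $CK^{d/2}\alpha_K$.

*Item 2.* Lemma B.1 gives $|(I-\Pi)b(x)|^2\le CK^{-1}$ and $|(I-\Pi)a(x)|^2\le CK^{-3}$.

*Item 3.* Form $\Delta^\circ$ by deleting the largest $\lceil K^D\rceil$ singular values of $\Delta$, or put $\Delta^\circ=\Delta$ if $p=\infty$. Then $\|\Delta^\circ\|_{\mathrm{op}}\le RK^{-D/p}$. Apply item 2 to $(I-\Pi)\Delta^\circ(I-\Pi)$. The remainder of $\Delta$ has rank $\mathcal O(K^D)$ and Schatten norm at most $2R$, so item 1 applies to it. ∎

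**Lemma B.4.** *Let $Z_K=\sup_{g\ne0}\langle\varepsilon,g\rangle_n/\|g\|_{(K)}$. Let $\mathcal E_K$ be the event that $\big|\|g\|_n^2-\|g\|^2\big|\le\frac12\|g\|_{(K)}^2$ for all $g$ with $\|g\|_H<\infty$.*

1. *$\mathbb EZ_K^2\le CK^D/n$ and $\operatorname{Var}(Z_K^2)\le C(K^{2D}n^{-3}+K^Dn^{-2})$.*
2. *$\mathbb P(\mathcal E_K^c)\le CK^D\exp(-cnK^{-D})$.*
3. *On $\mathcal E_K$, for every $R$ and $f\in\mathcal F_p(R)$, each of $\|f\|$ and $\|f\|_n$ is at most twice the other plus $CR\alpha_K$.*
4. *On $\mathcal E_K$, suppose $K^{-d/2}\|g\|_H\le\alpha$, $\|w\|_\infty\le\alpha$ and $\|g\|_n^2\le\langle\varepsilon+w,g\rangle_n$. Then $\|g\|_n+\|g\|\le C(Z_K+\alpha)$.*

*Proof.* The norm $\|\cdot\|_{(K)}$ has a reproducing kernel $\Gamma$ with eigenvalues $(1+K^{-d}(1+q)^d)^{-1}$. Hence $\mathbb E\,\Gamma(x_1,x_2)^2\le\Gamma(x,x)\le CK^D$. Item 1 follows from $Z_K^2=n^{-2}\sum_{i,j}\varepsilon_i\varepsilon_j\Gamma(x_i,x_j)$.

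For item 2 we use Bernstein's inequality with intrinsic dimension [Tropp, 2015, Theorem 7.7.1], which extends to operators by finite-dimensional approximation. For i.i.d. centered self-adjoint $T_i$ with $\|T_i\|_{\mathrm{op}}\le b$ and $\mathbb ET_i^2\preceq V$, it gives
$$\mathbb P\Big(\Big\|\frac1n\sum_iT_i\Big\|_{\mathrm{op}}>\frac12\Big)\le C\frac{\operatorname{Tr}V}{\|V\|_{\mathrm{op}}}\exp\Big(-\frac{cn}{\|V\|_{\mathrm{op}}+b}\Big).$$
Take $T_i=\Gamma_{x_i}\otimes\Gamma_{x_i}-\Sigma$, where $\Sigma=\mathbb E\,\Gamma_x\otimes\Gamma_x$ has norm in $[\frac12,1]$ and trace at most $CK^D$. We may use $b=CK^D$ and $V=CK^D\Sigma$.

On $\mathcal E_K$ we have $\|g\|_n^2\le\frac32\|g\|_{(K)}^2$ and $\|g\|_{(K)}^2\le2\|g\|_n^2+2K^{-d}\|g\|_H^2$. Together with Lemma B.3(3), these give item 3. In item 4 they give $\|g\|_n^2\le\sqrt2Z_K(\|g\|_n+\alpha)+\alpha\|g\|_n$, and the claim follows. ∎

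**Lemma B.5.** *Let $U:\mathbb R^N\to\mathcal B_2$ and $V:\mathbb R^N\to\mathcal A_2$ be contractions with columns $\phi_j$ and $\chi_j$. For all $r,z\in\mathbb R^n$,*
$$\operatorname{Gap}(r,z)\ge\sum_{j=1}^N\Big(\langle z,\phi_j\chi_j\rangle_n-|G_2(r)\chi_j|-|G_2(r)^*\phi_j|\Big).$$

*Proof.* The layers $\ell\ne2$ contribute nonnegative amounts by convexity. Write $G=G_2(r)$, and choose a contraction $\Delta$ with $\operatorname{Tr}(\Delta^*G)=\|G\|_{S_1}$. The operators
$$\Delta_\pm=\pm UV^*+(I-UU^*)\Delta(I-VV^*)$$
are contractions. This follows from Cauchy–Schwarz, the inequality $|U^*h|^2+|(I-UU^*)h|^2\le|h|^2$, and its analogue for $V$. Testing $G_2(r\pm z)$ against $\Delta_\pm$ and averaging gives
$$\operatorname{Gap}(r,z)\ge\sum_j\langle\phi_j,G_2(z)\chi_j\rangle-\|UU^*G+(I-UU^*)GVV^*\|_{S_1}.$$
By the reproducing property, the $j$th inner product is $\langle z,\phi_j\chi_j\rangle_n$. To bound the last term, expand $UU^*=\sum_j\phi_j\otimes\phi_j$ and $VV^*=\sum_j\chi_j\otimes\chi_j$, and use $|\phi_j|,|\chi_j|\le1$. ∎

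## C Reduction to Infinite Width

**Proposition C.1.** *Fix $n$, $\bar R$, $\zeta>0$ and a continuous $f^\star$. Let $W$ be an output of (1) or (2), with radius $R\le\bar R$ and iteration count selected from the data and the initialization. Let $u$ be $u_R$ or $u_R^{\mathrm{reg}}$, respectively. With probability tending to 1 as $m\to\infty$ and $\eta\to0$, uniformly over selection rules, there is $f=f_\Delta$ with $\|\Delta_\ell\|_{\mathrm{op}}\le R$ and $\operatorname{rank}\Delta_\ell\le n$ for all $\ell$ such that*
$$\|f-u\|_n\le\zeta,\qquad\big|\mathcal R(\widehat f_W,f^\star)-\|f-f^\star\|^2\big|\le\zeta.\tag{6}$$

In (A3), we choose $m_n$ and $\eta_n$ so that this holds with probability at least $1-1/n$ for $\bar R=n^\beta$ and $\zeta=1/n$.

*Proof.* Draw $n'$ additional independent inputs, and let $X$ contain all $n+n'$ inputs. Below, $o(1)$ means convergence in probability, uniformly over radii at most $\bar R$ and over iterations.

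***Step 1. Linearization.*** Back-propagation gives $\nabla_{W_\ell}f_W(x)=\sqrt m\,b_\ell^W(x)a_\ell^W(x)^\top$, where $a_\ell^W(x)$ is the input to layer $\ell$. We use two known facts on the finite set $X$.

- The Gram matrices of the initial vectors $a_\ell^0(x)$ and $b_\ell^0(x)$ converge to those of $A_\ell$ and $B_\ell$ [Arora et al., 2019, proof of Theorem 3.1].
- Uniformly over $\max_\ell\|W_\ell-W_\ell^{(0)}\|_{\mathrm{op}}\le\bar R/\sqrt m$, we have $|a_\ell^W(x)-a_\ell^0(x)|+|b_\ell^W(x)-b_\ell^0(x)|=o(1)$ [Allen-Zhu et al., 2019, Lemmas 8.2 and 8.7; restated in Suh et al., 2022, Lemma 4.3].

Integrating the gradient along a segment, we obtain in this region
$$\widehat f_W(x)=\sum_\ell\big\langle b_\ell^0(x),\sqrt m(W_\ell-W_\ell^{(0)})a_\ell^0(x)\big\rangle+o(1),\qquad x\in X.\tag{7}$$

***Step 2. Transfer to the limiting spaces.*** Consider the two maps on $\mathbb R^X$ with columns $a_\ell^0(x)$ and $a_\ell(x)$. Let $O^0$ and $O$ be their polar factors, and put $E_\ell=O^0O^*$. The square roots of the Gram matrices converge, so this contraction satisfies
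$$E_\ell a_\ell(x)=a_\ell^0(x)+o(1),\qquad E_\ell^*a_\ell^0(x)=a_\ell(x)+o(1),\qquad x\in X.\tag{8}$$
Define $F_\ell$ in the same way for the backward features. The maps $M\mapsto F_\ell^*ME_\ell$ and $\Delta\mapsto F_\ell\Delta E_\ell^*$ do not increase Schatten norms. On bounded sets of operators they preserve the bilinear forms on $X$ up to $o(1)$.

Let $M_\ell^{(j)}=-\operatorname{polar}(\nabla_{W_\ell}\mathcal L_S(W^{(j)}))$. Its range lies in the span of the $n$ vectors $b_\ell^{W^{(j)}}(x_i)$. Their limiting Gram matrix is nonsingular, because the inputs are distinct and all $\mu_q(B_\ell)$ are positive. Unit vectors in this range therefore have bounded coefficients. If $P_\ell$ projects onto $\operatorname{span}\{b_\ell(x_i):i\le n\}$, it follows that $\|(I-P_\ell)F_\ell^*M_\ell^{(j)}\|_{\mathrm{op}}=o(1)$.

Let $h_j\in\mathcal F_\infty(1)$ be the function with operators $P_\ell F_\ell^*M_\ell^{(j)}E_\ell$. Set $f_0=0$ and
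$$f_{j+1}=f_j+\eta h_j\ \text{ for (1)},\qquad f_{j+1}=(1-\eta)f_j+\eta Rh_j\ \text{ for (2)}.$$
For $j\le k$, each $f_j$ is a combination of the $h_i$ with nonnegative weights of sum at most $R$. Its operators thus have norm at most $R$ and rank at most $n$, and $f_j=\widehat f_{W^{(j)}}+o(1)$ on $X$.

The polar factor maximizes the inner product with the gradient among contractions. By Step 1 and (8), this gives
$$\langle y-f_j,h_j\rangle_n\ge J(y-f_j)-o(1).\tag{9}$$

***Step 3. Fitted values.*** For (1), let $\tilde u_t$ interpolate the $f_j$ linearly at times $j\eta$. Its velocity lies in $\mathcal U$ and satisfies (9) at the residual $\tilde r=y-\tilde u_t$. With $r=y-u_t$,
$$\tfrac12\tfrac d{dt}\|\tilde u_t-u_t\|_n^2=\langle\dot{\tilde u}_t-\dot u_t,r-\tilde r\rangle_n\le\big(J(r)-J(\tilde r)+o(1)\big)+\big(J(\tilde r)-J(r)\big)=o(1).$$
Hence $\|f_k-u_R\|_n=o(1)$.

For (2), put $e_j=\frac12\|y-f_j\|_n^2-\frac12\|y-u\|_n^2$. By (9) and convexity,
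$$\langle y-f_j,Rh_j-f_j\rangle_n\ge\langle y-f_j,u-f_j\rangle_n-o(1)\ge e_j-o(1).$$
Expanding the square gives $e_{j+1}\le(1-\eta)e_j+\eta\,o(1)$. Since $(1-\eta)^k\le\eta$, we get $e_k=o(1)$. The projection property gives $\frac12\|f_k-u\|_n^2\le e_k$.

***Step 4. Prediction risk.*** Take $f=f_k$. Given the data and the initialization, $\widehat f_W$ is independent of the additional inputs. It is bounded by $C\bar R$ on the event $|v|+\max_\ell\|W_\ell^{(0)}\|_{\mathrm{op}}\le C$, whose probability tends to 1. The class $\mathcal F_\infty(\bar R)$ is bounded and equicontinuous, so it satisfies a uniform law of large numbers.

For $n'$ large enough, independently of $m$ and $\eta$, the risks of $\widehat f_W$ and $f$ are therefore within $\zeta/3$ of their averages over the additional inputs, with probability as close to 1 as desired. These two averages differ by $o(1)$. ∎

## D Proof of Theorem 3.2

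Let $K=\lceil n^{1/(2s+D)}\rceil$, so that $K^D/n\asymp K^{-2s}$. Constants in this proof may depend on $R$.

***Step 1. Lower bound.*** Choose $N\asymp K^D$ disjoint $K$-bumps $\psi_j$, and let $\tau\in\{\pm1\}^N$.

If $s=d/2$, put $f_\tau=cK^{-s}\sum_j\tau_j\psi_j$. For small $c$, Lemmas B.1 and B.2 place it in the RKHS ball of radius $R$.

If $s<d/2$, let $U$ and $V$ have columns $C_0^{-1}K^{-1/2}\psi_j$ and $C_0^{-1}K^{-3/2}\psi_j$. They are contractions by Lemma B.2. The operator $\Delta_2=RN^{-1/p}U\operatorname{diag}(\tau)V^*$ has Schatten norm at most $R$. With the other layers zero, it produces
$$f_\tau=RC_0^{-2}N^{-1/p}K^{-2}\sum_j\tau_j\psi_j^2 .$$

In both cases $f_\tau\in\mathcal F_p(R)$, and the signs act on disjoint sets. Changing one sign gives squared $L_2$ distance of order $K^{-2s-D}$ and Kullback–Leibler divergence $\mathcal O(nK^{-2s-D})=\mathcal O(1)$. Assouad's lemma [Tsybakov, 2009, Theorem 2.12] bounds the minimax risk below by $cNK^{-2s-D}\asymp K^{-2s}$.

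***Step 2. Upper bound.*** Write $f^\star=g^\star+w$ as in Lemma B.3(3). Let $\widehat g$ be a least-squares estimator over $\{g:K^{-d/2}\|g\|_H\le CR\alpha_K\}$, which contains $g^\star$. The optimality condition $\langle y-\widehat g,\widehat g-g^\star\rangle_n\ge0$ is the hypothesis of Lemma B.4(4) for $g=\widehat g-g^\star$. Thus $\|\widehat g-f^\star\|\le C(Z_K+\alpha_K)$ on $\mathcal E_K$.

Off this event the loss is polynomially bounded, and $\mathbb P(\mathcal E_K^c)$ decays faster than any power of $n$. The expected risk is therefore at most $C(K^D/n+\alpha_K^2)$. ∎

## E Proof of Theorem 3.3

We use two parameters here and in Appendix G. First, put $R_0=\|f^\star\|/(2L)$. Every $f\in\mathcal F_\infty(R_0)$ has $\|f-f^\star\|\ge\|f^\star\|/2$. By (6), it suffices to treat radii in $[R_0,n^\beta]$.

Second, (A2) allows us to choose
$$\frac\beta2<\frac{1+2\beta}{D+4}<\gamma<\frac1D,\qquad\bar K=n^\gamma.\tag{10}$$
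Then $\mathcal E_{\bar K}$ has probability tending to 1, $\bar K^D=o(n)$, and $n^\beta\bar K^{-2}\to0$.

***Step 1. The norm $J$ contains an $\ell_1$ term.*** Let $\delta=c_1n^{-1/D}$. Let $\mathcal I$ be the set of indices $i$ for which no other input lies within distance $\delta$ of $\pm x_i$. For small $c_1\le1$ we have $\mathbb E|\mathcal I|\ge3n/4$. Moving one input changes $|\mathcal I|$ by at most a constant, since a cap of radius $\delta$ contains boundedly many $\delta$-separated points. By the bounded differences inequality, $|\mathcal I|\ge n/2$ with probability tending to 1. Until Step 4, we fix a design with this property for which $\mathcal E_{\bar K}$ holds.

For $i\in\mathcal I$, let $\psi$ be the $\delta^{-1}$-bump at $x_i$. It vanishes at every other input. Apply Lemma B.5 with the single columns $\phi=\pm C_0^{-1}\delta^{1/2}\psi$ and $\chi=C_0^{-1}\delta^{3/2}\psi$. If $r_i=0$, both error terms vanish, and
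$$\operatorname{Gap}(r,z)\ge\frac{\delta^2}{C_0^2n}|z_i|\quad\text{for all }z.\tag{11}$$

It follows that $J(r)-\frac{\delta^2}{C_0^2n}\sum_{i\in\mathcal I}|r_i|$ is convex. Indeed, consider a line that crosses the coordinate hyperplanes one at a time. The function is convex between crossings, and (11) shows that its slope does not decrease at a crossing. Other lines follow by continuity. Therefore
$$\operatorname{Gap}(r,z)\ge\frac{\delta^2}{C_0^2n}\sum_{i\in\mathcal I}\big(|z_i|-|r_i|\big)_+\quad\text{for all }r,z.\tag{12}$$

***Step 2. Comparison with the opposite noise.*** Let $u_t$ and $u_t'$ be the flows for the labels $f^\star+\varepsilon$ and $f^\star-\varepsilon$. Put $g_t=u_t-f^\star$ and $g_t'=u_t'-f^\star$. The two residuals are $r_t\pm z_t$, where
$$r_t=-\tfrac12(g_t+g_t'),\qquad z_t=\varepsilon-\tfrac12(g_t-g_t').$$
By (3) and (12),
$$\frac d{dt}\|z_t\|_n^2\le-c\delta^2\Lambda(g_t,g_t'),\qquad\Lambda(g,g')=\frac1n\sum_{i\in\mathcal I}\big(|\varepsilon_i|-|g_i|-|g_i'|\big)_+.\tag{13}$$

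We claim that $\Lambda(g_t,g'_t)\ge c$ for all $t\le n^\beta$, with probability tending to 1. When $\|\varepsilon\|_n\le2$, the bound $\|y-u_t\|_n\le\|y\|_n$ gives $\|g_t\|_n,\|g_t'\|_n\le C_1$.

Both vectors are restrictions of functions in $\mathcal F_\infty(Cn^\beta)$. Decompose such a function as $g+w$ by Lemma B.3(3) at frequency $\bar K$. On $\mathcal E_{\bar K}$,
$$\|(I-\Pi)g\|_n\le C\|(I-\Pi)g\|_{(\bar K)}\le C\bar K^{-d/2}\|g\|_H\le Cn^\beta\bar K^{-2}=o(1),$$
and likewise $\|w\|_n=o(1)$. So $g_t$ and $g_t'$ lie within $o(1)$ of the polynomials of degree at most $\bar K$. This space has dimension $o(n)$. Its ball of radius $C_1$ has a net of any fixed mesh with $e^{o(n)}$ elements.

For fixed $g,g'$ in this ball, at least $n/4$ indices in $\mathcal I$ satisfy $|g_i|+|g_i'|\le8C_1$. Hence $\mathbb E_\varepsilon\Lambda(g,g')\ge c$. The function $\Lambda$ is 1-Lipschitz for $\|\cdot\|_n$ in each of $\varepsilon,g,g'$. By Gaussian concentration, it falls below half its mean with probability at most $e^{-cn}$. A union bound over pairs in a sufficiently fine net proves the claim.

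Define $\Psi_t(\varepsilon)=\langle\varepsilon,g_t\rangle_n$. Integrating (13) and expanding $\|z_t\|_n^2$, we obtain with probability tending to 1
$$\Psi_t(\varepsilon)+\Psi_t(-\varepsilon)=\langle\varepsilon,g_t-g_t'\rangle_n\ge\|\varepsilon\|_n^2-\|z_t\|_n^2\ge ct\delta^2\quad\text{for all }t\le n^\beta.$$

***Step 3. Uniformity over stopping times.*** By symmetry, for each $t\le n^\beta$ the set $\{\|\varepsilon\|_n\le2,\ \Psi_t\ge ct\delta^2/2\}$ has probability at least $1/3$ for large $n$. By Gaussian isoperimetry, its Euclidean neighborhood of radius $\log n$ has probability at least $1-e^{-c\log^2n}$.

On $\{\|\varepsilon\|_n\le2\}$, the function $\Psi_t$ is $C$-Lipschitz in $t$. It is also $C$-Lipschitz in $\varepsilon$ for $\|\cdot\|_n$, because $y\mapsto u_t$ is 2-Lipschitz. A union bound over a time grid of mesh $1/n$ gives
$$\Psi_t\ge ct\delta^2/2-Cn^{-1/2}\log n\quad\text{for all }t\le n^\beta,$$
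with probability tending to 1. Since $D>4$, the last term is $o(\delta^2)$. Thus $\Psi_t\ge ct\delta^2$ for all $t\in[R_0,n^\beta]$.

***Step 4. Prediction risk.*** Let $f$ be given by Proposition C.1 at the selected radius $R$. Its operators have rank at most $n\le\delta^{-D}$. Lemma B.3(1), together with $\|f^\star\|_H<\infty$ and $R\ge R_0$, gives
$$\delta^{d/2}\|f-f^\star\|_H\le CR\delta^2.$$
Take $K=M/\delta$ for a constant $M\ge1$. By Lemma B.4(1) and Chebyshev's inequality, $Z_K\le CM^{D/2}$ with probability tending to 1, where $C$ does not depend on $M$. Step 3 and (6) then give
$$cR\delta^2\le\langle\varepsilon,f-f^\star\rangle_n\le CM^{D/2}\|f-f^\star\|+CM^{-1/2}R\delta^2.$$
For large $M$, the last term is at most half of the left side. Hence $\|f-f^\star\|^2\ge cR_0^2n^{-4/D}$, and (6) completes the proof. ∎

## F Proof of Theorem 3.4

Take $K$ as in Appendix D with $p=\infty$. Let $f^\star=f_{\Delta^\star}$, and let $f_{\widehat\Delta}$ have fitted values $u_R^{\mathrm{reg}}$, where all operators have norm at most $R$.

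***Step 1. A feasible comparison point.*** In each layer, let $P$ project onto $\operatorname{ran}\Pi+\Delta^\star\operatorname{ran}\Pi$ in $\mathcal B_\ell$. Let $Q$ project onto $\operatorname{ran}\Pi+(\Delta^\star)^*\operatorname{ran}\Pi$ in $\mathcal A_\ell$. Define
$$\Delta'=P\Delta^\star Q+(I-P)\widehat\Delta(I-Q).$$
This operator is block diagonal, so its norm is at most $R$.

By the choice of $P$ and $Q$, the difference $\Delta^\star-\Delta'$ is annihilated by $\Pi$ on both sides. Lemma B.3(2) shows that $w=f^\star-f_{\Delta'}$ satisfies $\|w\|_\infty\le CRK^{-2}\le CR\alpha_K$.

The difference $\widehat\Delta-\Delta'$ has rank at most $\operatorname{rank}P+\operatorname{rank}Q\le CK^D$. Lemma B.3(1) shows that $g=f_{\widehat\Delta}-f_{\Delta'}$ satisfies $K^{-d/2}\|g\|_H\le CR\alpha_K$.

***Step 2. Concluding the proof.*** Optimality of the projection gives $0\le\langle y-f_{\widehat\Delta},g\rangle_n=\langle\varepsilon+w-g,g\rangle_n$. By Lemma B.4(4), on $\mathcal E_K$,
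$$\|u_R^{\mathrm{reg}}-f^\star\|_n\le C(Z_K+R\alpha_K).$$
For the function $f$ in (6), apply Lemma B.4(3) to $f-f^\star\in\mathcal F_\infty(2R)$. This gives $\|f-f^\star\|^2=\mathcal O_{\mathbb P}(K^D/n+\alpha_K^2)$. The stated rates follow from (6), with $s=3/2$ for $d=3$ and $s=2$ for $d\ge4$. ∎

## G Proof of Theorem 3.5

We flip the average noise in a constant fraction of small cells and show that the fit must respond. Let $K$ be an integer between a large constant and $\bar K$, and put $\nu=(K^D/n)^{1/2}$. Steps 1–3 prove that, for all $R>0$,
$$\mathbb E_\varepsilon\|u_R^{\mathrm{reg}}-f^\star\|_n\ge c\min\{RK^{-2},\nu\}.\tag{14}$$

***Step 1. Cells and local expansions.*** Choose $N\asymp K^D$ disjoint cells $\mathcal C_j$. Each is an antipodal pair of caps of radius $C/K$, large enough to contain $2d+3$ disjoint $K$-bumps $\psi_{j,h}$.

By Chernoff's bound and (10), the following holds with probability tending to 1, simultaneously for all such $K$. Each cell contains $n_j\asymp nK^{-D}$ inputs, and each set $\{\psi_{j,h}=1\}$ contains at least $cnK^{-D}$ inputs. Fix such a design.

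Identify $a_2(x)$ isometrically with $\sqrt2\,\sigma(\omega^\top x)\in L_2(\mathcal N(0,I_d))$. For $x$ in a cap with center $x_0$, define
$$\tilde b(x)=K^{1/2}\big(b_2(x)-b_2(x_0)\big),\qquad\tilde a(x)=K^{3/2}\big(a_2(x)-\sqrt2\,\mathbb 1\{\omega^\top x_0>0\}\,\omega^\top x\big).$$
Both have norm at most $C$. To see this, let $\theta$ be the angle between $x$ and $x_0$. Then $|b_2(x)-b_2(x_0)|^2=2-2B_2(\cos\theta)\le C\theta$. The difference defining $\tilde a$ vanishes outside a double wedge of probability $\theta/\pi$. On that wedge it is at most $\sqrt2\,\theta$ times the length of the projection of $\omega$ onto the plane of $x$ and $x_0$. Its squared norm is therefore at most $C\theta^3$.

***Step 2. The flip.*** Let $\xi_j$ be the average noise in $\mathcal C_j$, and put $\varepsilon_i^\perp=\varepsilon_i-\xi_j$ there. The variables $\xi_j\sim\mathcal N(0,1/n_j)$ have standard deviation of order $\nu$. They are independent of one another and of $\varepsilon^\perp$. Define
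$$T_j=\sum_h\Big(\Big|\frac1n\sum_i\varepsilon_i^\perp\psi_{j,h}(x_i)\tilde b(x_i)\Big|+\Big|\frac1n\sum_i\varepsilon_i^\perp\psi_{j,h}(x_i)\tilde a(x_i)\Big|\Big).$$
The covariance of $\varepsilon^\perp$ is at most the identity, so $\mathbb ET_j\le C\sqrt{n_j}/n\le C_2K^{-D}\nu$. For a constant $\lambda$ chosen below, select the cells
$$S=\{j:\ T_j\le2C_2K^{-D}\nu,\ \ \lambda\nu\le|\xi_j|\le(\lambda+1)\nu\}.$$
Cells are selected independently, each with probability bounded below in terms of $\lambda$. For large $K$, we thus have $|S|\ge cK^D$ with probability at least $1/2$.

Let $e_i=\xi_j$ when $x_i\in\mathcal C_j$ and $j\in S$, and let $e_i=0$ otherwise. Then $\|e\|_n\le(\lambda+1)\nu$. The set $S$ does not depend on the signs of the $\xi_j$, so $\varepsilon'=\varepsilon-2e$ has the same law as $\varepsilon$.

Let $g$ and $g'$ be the errors $u_R^{\mathrm{reg}}-f^\star$ under $\varepsilon$ and $\varepsilon'$, and put $\rho=\|g\|_n+\|g'\|_n$. The two residuals are $r\pm z$, where
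$$r=\varepsilon-e-\tfrac12(g+g'),\qquad z=e-\tfrac12(g-g').$$
By (3),
$$\operatorname{Gap}(r,z)\le\frac{\langle g-g',z\rangle_n}{2R}\le\frac{\langle g-g',e\rangle_n}{2R}\le\frac{(\lambda+1)\nu\rho}{2R}.\tag{15}$$

***Step 3. Lower bound on the gap.*** For each $j\in S$, choose a unit vector $\tau_j\in\mathbb R^{2d+3}$ such that $\psi_j=\sum_h\tau_{j,h}\psi_{j,h}$ satisfies
$$\sum_{x_i\in\text{cap}}r_i\psi_j(x_i)=0,\qquad\sum_{x_i\in\text{cap}}r_i\psi_j(x_i)\,x_i=0\tag{16}$$
on each of the two caps of $\mathcal C_j$. This is possible because (16) imposes only $2d+2$ linear conditions. Lemma B.5 is deterministic, so the choice may depend on $r$.

By Lemma B.2, the columns
$$\phi_j=\operatorname{sign}(\xi_j)C_0^{-1}K^{-1/2}\psi_j,\qquad\chi_j=C_0^{-1}K^{-3/2}\psi_j$$
define contractions. Put $\rho_j=n^{-1}\sum_{x_i\in\mathcal C_j}(|g_i|+|g_i'|)$, so that $\sum_j\rho_j\le\rho$. Since $|\psi_j|\le1$ and $\|\psi_j\|_n^2\ge cK^{-D}$,
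$$\langle z,\phi_j\chi_j\rangle_n\ge K^{-2}\big(c\lambda K^{-D}\nu-C\rho_j\big).$$

By (16), we may replace $b_2$ by $K^{-1/2}\tilde b$ in $G_2(r)\chi_j=n^{-1}\sum_ir_i\chi_j(x_i)b_2(x_i)$. Likewise, we may replace $a_2$ by $K^{-3/2}\tilde a$ in $G_2(r)^*\phi_j$. On a selected cell, $r=\varepsilon^\perp-\frac12(g+g')$. Therefore
$$|G_2(r)\chi_j|+|G_2(r)^*\phi_j|\le CK^{-2}(T_j+\rho_j)\le CK^{-2}\big(K^{-D}\nu+\rho_j\big).$$

The constants in these two displays do not depend on $\lambda$. For large $\lambda$, Lemma B.5 gives
$$\operatorname{Gap}(r,z)\ge K^{-2}\big(|S|K^{-D}\nu-C\rho\big).$$
Combining this with (15), we find that with probability at least $1/2$,
$$\rho\big(\nu/R+K^{-2}\big)\ge cK^{-2}\nu.$$
Since $g$ and $g'$ have the same law, (14) follows.

***Step 4. Uniformity over the radius.*** For $R\in[R_0,n^\beta]$, take $K=\lceil(R^2n)^{1/(D+4)}\rceil$. By (10), $K=o(\bar K)$ uniformly in $R$. Both terms in the minimum in (14) then have order
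$$\theta_R=R^{D/(D+4)}n^{-2/(D+4)}.$$

Projection onto a convex set is 1-Lipschitz. By Gaussian concentration, $\|u_R^{\mathrm{reg}}-f^\star\|_n\ge c\theta_R$ except with probability $\exp(-cn^{D/(D+4)})$. Moreover, $u_R^{\mathrm{reg}}=R\operatorname{Proj}_{\mathcal U}(y/R)$ is Lipschitz in $R\ge R_0$, with constant $L+\|y\|_n/R_0$. A union bound over a grid of mesh $1/n$ makes the lower bound simultaneous for all $R\in[R_0,n^\beta]$, with probability tending to 1.

***Step 5. Prediction risk.*** Let $f$ be given by Proposition C.1 at the selected radius. Since $R\ge R_0$, we have $f-f^\star\in\mathcal F_\infty(CR)$. On $\mathcal E_{\bar K}$, Lemma B.4(3) gives
$$2\|f-f^\star\|\ge c\theta_R-n^{-1}-CR\bar K^{-2}.$$
The last two terms are $o(\theta_R)$, because $\theta_R\asymp RK^{-2}$ and $K=o(\bar K)$. Hence $\|f-f^\star\|^2\ge c\theta_{R_0}^2\ge c\,n^{-4/(d+3)}$, and (6) completes the proof. ∎
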